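# Counting the false covariates admitted by sequential conditional tests

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Forward regression can be stopped by testing at each step whether any remaining covariate is significant given those already included. When none of the $d$ candidates is relevant, the first test limits the probability of a false selection to the level $\gamma$, but says nothing about how many follow. We study this number over all nonsingular correlation matrices, in the limit model obtained for large samples, fixed $d$ and errors independent of the covariates. With Bonferroni critical values, the probability of $k$ or more false selections is at most $2^{1-k}\gamma^k$. The factor $2^{1-k}$ is attained as $\gamma\to0$ by negatively correlated covariates. With resampling critical values, the worst-case probability of $d^{1-\epsilon}$ false selections tends to $\gamma$ as $d$ grows, for each $\epsilon\in(0,1)$. The Holm-type second stage of Tang, Wang and Barut lowers the limiting worst-case probability of $k$ false selections to $\gamma/k$ for fixed $k$. It also creates a cut-off: $d^{1/2-\epsilon}$ false selections can have polynomially small probability, whereas $d^{1/2+\epsilon}$ are exponentially unlikely under every design. The lower bounds for resampling use nearly collinear designs.

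*Some key words:* Adaptive resampling; Bonferroni correction; Forward selection; Generalized familywise error rate; Least favourable design.

## 1. INTRODUCTION

A test of whether covariates $X$ affect a response $Y$, given covariates $Z$, provides a stopping rule for forward regression. After each rejection, the most significant component of $X$ joins $Z$ and the test is repeated. Tang et al. (2018) proposed such a rule, calibrating the largest conditional $t$-statistic by an extension of the bootstrap of McKeague & Qian (2015). They added a second stage, modelled on Holm (1979), whose thresholds depend on the number of steps taken, and assessed the familywise error rate by simulation.

If no component of $X$ is relevant, the first test alone controls that rate. The second stage can then matter only for the number of false selections. We ask how large this number can be, and what the second stage does to it. In the terminology of Lehmann & Romano (2005), we seek the worst-case $k$-familywise error rate under the null hypothesis.

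Buja & Brown (2014) described both a simulated and a Bonferroni calibration of the maximal $t$-statistic along the forward path. Tibshirani et al. (2016) found in simulations that the former grows increasingly conservative over successive null steps. Fithian et al. (2015) used conditional sampling to obtain independent uniform null $p$-values under normal errors, for which $k$ successive rejections have probability $\gamma^k$. For Bonferroni-type rules, Davies (2016) counted ordered sequences of covariates to study false selections when the irrelevant covariates are independent Gaussian noise. Davies & Dümbgen (2022, Theorem 3) treated $k=1$ for arbitrary designs. Kozbur (2020) bounded the selected model size, allowing relevant covariates but requiring conditions on sparse eigenvalues.

Our results differ from these in three respects. First, we obtain a bound for Bonferroni calibration that holds for every $k$ and every nonsingular design, with the best possible constant as $\gamma\to0$. Uncorrelated covariates are least favourable for $k=1$ (Šidák, 1967), but they are not for $k\geqslant3$. Second, we show that the conservativeness observed for resampling can fail completely: on pure noise, $d^{1-\epsilon}$ successive $p$-values can all tend to zero in probability. Finally, we show that the second stage reduces the exponent of $d$ from one to one half, in the sense of Theorem 3.

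## 2. SEQUENTIAL CONDITIONAL TESTS

### 2·1. *The procedure in the limit model*

Let $x_1,\ldots,x_d$ be linearly independent vectors in a Euclidean space, and let $\Sigma$ be their Gram matrix after scaling to unit length. We call $\Sigma$ the design. Let $W$ be a standard normal vector and write $g(x)=W^{\mathrm T}x$. For $A\subset\{1,\ldots,d\}$ and $j\notin A$, let $x_{j|A}$ be the residual of $x_j$ on $\{x_i:i\in A\}$, scaled to unit length.

Starting from $A_0=\emptyset$, forward regression computes
$$
T_l=\max_{j\notin A_{l-1}}|g(x_{j|A_{l-1}})|\qquad(l=1,\ldots,d)
$$
and adds the maximizing index to $A_{l-1}$ to form $A_l$. Write $\bar\Phi$ for the standard normal upper tail. The Bonferroni $p$-value at step $l$ is $p_l=2d\bar\Phi(T_l)$. The resampling $p$-value is
$$
p_l=\mathrm{pr}\Big(\max_{j\notin A_{l-1}}|W^{*\mathrm T}x_{j|A_{l-1}}|\geqslant T_l\ \Big|\ W\Big),
$$
where $W^*$ is an independent copy of $W$. It is at least $2\bar\Phi(T_l)$, and it is exactly uniform when $l=1$.

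Fix $\gamma\in(0,1)$. Under either calibration, the first stage selects $N$ covariates, where $N\geqslant0$ is the largest integer with $p_1,\ldots,p_N\leqslant\gamma$. The second stage of Tang et al. (2018, § 2·6) retains the first $\tilde N$ of them. Here $\tilde N=0$ if $N=0$, and $\tilde N=1$ if $N\geqslant1$ and $p_1>\gamma/N$. Otherwise
$$
\tilde N=\max\{j\leqslant N:\ p_l\leqslant\gamma/(N-l+1),\ l=1,\ldots,j\}.
$$
In particular,
$$
\tilde N\geqslant k\quad\text{implies}\quad p_l\leqslant\gamma/(k-l+1)\quad(l=1,\ldots,k).\tag{1}
$$

### 2·2. *Relation to the regression model*

Consider $n$ independent observations from $Y=\alpha_0+Z^{\mathrm T}\alpha_Z+X^{\mathrm T}\beta_X+\varepsilon$, where $X$ has dimension $d$. We make the following assumptions.

*Assumption* 1. The covariates have fixed dimension, finite fourth moments and a nonsingular covariance matrix. The error is independent of them, with mean zero and variance $\sigma^2\in(0,\infty)$.

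*Assumption* 2. For each fixed $A$, the resampling distribution of the maximal absolute $t$-statistic given $(Z,X_A)$ converges in probability to its limiting null distribution.

Theorem 2 of Tang et al. (2018) gives Assumption 2 for their bootstrap when its tuning parameter diverges more slowly than $n^{1/2}$.

PROPOSITION 1. *Suppose that Assumptions 1 and 2 hold and $\beta_X=0$. As $n\to\infty$, the numbers of covariates selected by the two stages converge in distribution to $(N,\tilde N)$, with $\Sigma$ equal to the partial correlation matrix of $X$ given $Z$.*

Every nonsingular correlation matrix arises in this way. The theorems below concern the limit model, so the limit in $n$ always precedes any limit in $d$. Suprema are over nonsingular $d\times d$ correlation matrices.

## 3. THE NUMBER OF FALSE SELECTIONS

### 3·1. *Bonferroni calibration*

Write $(d)_k=d(d-1)\cdots(d-k+1)$.

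THEOREM 1. *Under Bonferroni calibration, for every design and $1\leqslant k\leqslant d$,*
$$
\mathrm{pr}(N\geqslant k)\leqslant 2^{1-k}(d)_k(\gamma/d)^k\leqslant2^{1-k}\gamma^k,\qquad \mathrm{pr}(\tilde N\geqslant k)\leqslant\gamma^k/k!.\tag{2}
$$
*For fixed $d$, suppose that all off-diagonal entries of $\Sigma$ equal $-\rho$, where $\rho>0$ is fixed and sufficiently small. Then the ratio of the two sides of the first inequality tends to one as $\gamma\to0$.*

Summing (2) over $k$ gives the following bounds.

COROLLARY 1. *Under Bonferroni calibration, $E(N)\leqslant\gamma/(1-\gamma/2)$ and $E(\tilde N)\leqslant e^\gamma-1$ for every design.*

At $\gamma=0.05$ the expected number of false selections is thus below $0.052$, however collinear the covariates are. For uncorrelated covariates $N$ is binomial, and $\mathrm{pr}(N\geqslant k)\sim(d)_k(\gamma/d)^k/k!$ as $\gamma\to0$. The worst case is larger by the factor $k!/2^{k-1}$, which exceeds one exactly when $k\geqslant3$.

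A union bound over ordered sequences gives only $\gamma^k$. The factor $2^{1-k}$ arises because each selected covariate must have been preferred to its successor. Given significance, each such comparison has probability exactly one half, whatever the correlation. The proof shows that the odd and even comparisons are negatively dependent.

### 3·2. *Resampling calibration*

Since $p_1$ is uniform, $\mathrm{pr}(N\geqslant k)\leqslant\gamma$, and (1) gives $\mathrm{pr}(\tilde N\geqslant k)\leqslant\gamma/k$. These bounds ignore every test after the first, yet they cannot be improved.

THEOREM 2. *Use resampling calibration, fix $\gamma,\epsilon\in(0,1)$, and let $d\to\infty$.*

(i) *There are designs for which $\max\{p_l:2\leqslant l\leqslant\lceil d^{1-\epsilon}\rceil\}\to0$ in probability. Consequently*
$$
\sup_\Sigma\mathrm{pr}(N\geqslant d^{1-\epsilon})\to\gamma .
$$

(ii) *For each fixed $k\geqslant1$, $\sup_\Sigma\mathrm{pr}(\tilde N\geqslant k)\to\gamma/k$.*

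Hence the worst-case value of $E(N)$ is $d^{1-o(1)}$, in contrast with Corollary 1. The next theorem locates the longest runs that survive the second stage.

THEOREM 3. *Use resampling calibration and fix $\gamma\in(0,1)$.*

(i) *There is a constant $C=C(\gamma)$ such that, for every design and $2\leqslant k\leqslant d$,*
$$
\mathrm{pr}(\tilde N\geqslant k)\leqslant(Cdk^{-2}\log k)^k .
$$

(ii) *For each $\epsilon\in(0,1/2)$ there is a constant $C'$ such that, for all large $d$,*
$$
\sup_\Sigma\mathrm{pr}(\tilde N\geqslant d^{1/2-\epsilon})\geqslant d^{-C'} .
$$

The bound in (i) is at most $e^{-k}$ once $k\geqslant(eCd\log d)^{1/2}$. Part (ii) shows that the exponent $1/2$ in this cut-off is exact.

One construction proves Theorem 2 and Theorem 3(ii). Its first step selects from a fine grid of directions in a low-dimensional space, leaving the rest of that space almost uncorrelated with the residual. Later steps choose among near-duplicates whose differences lie mostly in this space. Resampling treats the near-duplicates as a bounded number of tests, while forward regression still picks the one that best fits the noise. An occasional further covariate collects these gains and spreads them over the next block of steps, all of which become significant.

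## 4. DISCUSSION

Resampling is at least as powerful as Bonferroni correction in a single conditional test. Along a forward path, however, only the latter keeps the expected number of false first-stage selections bounded over all designs. Our upper bounds also apply when $\beta_X\neq0$, on the event that the relevant covariates enter first. The remaining path is then that of the null problem with those covariates added to $Z$.

The designs behind Theorems 2 and 3(ii) are extremely ill-conditioned. They show that no guarantee free of design conditions is possible, and do not describe typical data. We have not determined whether $N$ can be a fixed fraction of $d$ with nonvanishing probability, nor the best constant in (2) for fixed $\gamma$. Heteroscedastic errors and the hybrid statistic of Tang et al. (2018) are not covered.

## APPENDIX

### A·1. *Proof of Proposition 1*

Let $\hat X_i$ be the sample residual of $X_i$ on $(1,Z_i)$. By the central limit theorem, $\sigma^{-1}n^{-1/2}\sum_i\varepsilon_i\hat X_i$ converges in distribution to $\{g(x_j)\}_{j=1}^d$, where the Gram matrix of the $x_j$ is the partial covariance matrix. Sample covariances and residual variances are consistent, so the finitely many conditional $t$-statistics converge jointly to the $g(x_{j|A})$. The limiting null distributions are continuous, so by Assumption 2 the $p$-values for all fixed $A$ converge jointly with them. Ties between statistics, or between $p$-values and thresholds, have limiting probability zero. The continuous mapping theorem completes the proof. $\square$

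### A·2. *Proof of Theorem 1*

We use the inequality of Harris (1960), in the form given by Esary et al. (1967). If $F$ and $G$ are bounded functions of independent real variables, with $F$ nondecreasing and $G$ nonincreasing in each, then $E(FG)\leqslant E(F)E(G)$.

Put $\alpha=\gamma/d$ and define $z$ by $2\bar\Phi(z)=\alpha$. Fix a sequence $J=(j_1,\ldots,j_k)$ of distinct indices. Let $e_1,\ldots,e_k$ be the Gram–Schmidt orthonormalization of $x_{j_1},\ldots,x_{j_k}$. The variables $U_l=g(e_l)$ are independent standard normal, and $T_l=|U_l|$ if the path begins with $J$. By (1), this independence gives $\mathrm{pr}(\tilde N\geqslant k)\leqslant(d)_k\alpha^k/k!$.

For $l<k$, the normalized residual of $x_{j_{l+1}}$ on $x_{j_1},\ldots,x_{j_{l-1}}$ is $e_l\cos\vartheta_l+e_{l+1}\sin\vartheta_l$ for some $\vartheta_l\in(0,\pi)$. If $j_l$ is preferred to $j_{l+1}$ at step $l$, then $|U_l\cos\vartheta_l+U_{l+1}\sin\vartheta_l|\leqslant|U_l|$. Equivalently,
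$$
-1/a_l\leqslant U_{l+1}/U_l\leqslant a_l,\qquad a_l=\tan(\vartheta_l/2).
$$
The signs of these $k-1$ ratios are independent and symmetric, and are independent of the $|U_l|$. Therefore
$$
\mathrm{pr}(\text{the path begins with }J,\ N\geqslant k)\leqslant\alpha^kE\Big(\prod_{l<k}Q_l\Big),
$$
where
$$
Q_l=\tfrac12\big\{I(V_{l+1}\leqslant a_lV_l)+I(a_lV_{l+1}\leqslant V_l)\big\}
$$
and $V_1,\ldots,V_k$ are independent copies of $|U_1|$ conditioned to exceed $z$. Interchanging $V_l$ and $V_{l+1}$ in the second indicator shows that $E(Q_l)=1/2$.

Let $F$ and $G$ be the products of the $Q_l$ over odd and even $l$, respectively. The factors within each product are independent, so $E(F)E(G)=2^{1-k}$. Each $Q_l$ is nondecreasing in $V_l$ and nonincreasing in $V_{l+1}$. As functions of $(V_1,-V_2,V_3,-V_4,\ldots)$, $F$ is therefore nondecreasing and $G$ nonincreasing. Harris's inequality gives $E(FG)\leqslant2^{1-k}$, and summing over $J$ proves (2).

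For sharpness, take the exchangeable design and put $y=e_1+\cdots+e_k$. Let $A=\{j_1,\ldots,j_{l-1}\}$ and $l\leqslant i\leqslant k$. As $\rho\to0$, the inner product $e_i^{\mathrm T}x_{j|A}$ equals $-\rho+O(\rho^2)$ if $j\notin\{j_1,\ldots,j_i\}$. It equals $1+O(\rho^2)$ if $j=j_i$, and zero if $j$ precedes $j_i$. Hence $y^{\mathrm T}x_{j_l|A}=1$, whereas
$$
y^{\mathrm T}x_{j_i|A}=1-(i-l)\rho+O(\rho^2)\quad(i>l),\qquad y^{\mathrm T}x_{j|A}=O(\rho)\quad(j\notin J).
$$
For small fixed $\rho$, the path thus begins with $J$ whenever $W/z$ is close enough to $y$ or $-y$.

Conditionally on $U_1,\ldots,U_k>z$, we have $W/z\to y$ in probability as $z\to\infty$. This event and its reflection each have probability $(\alpha/2)^k$. Each $J$ therefore contributes at least $\{2+o(1)\}(\alpha/2)^k$ to $\mathrm{pr}(N\geqslant k)$. $\square$

### A·3. *Proof of Theorem 3(i)*

Define $z_i$ by $2\bar\Phi(z_i)=\gamma/i$, and put $x=k^{-1}\sum_{i\leqslant k}z_i^2$. By (1) and the inequality $p_l\geqslant2\bar\Phi(T_l)$, the event $\tilde N\geqslant k$ implies $\sum_{l\leqslant k}T_l^2\geqslant kx$. This sum is the squared length of the projection of $W$ on the span of $k$ covariates. For any $t\geqslant1$, a union bound and Chernoff's inequality give
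$$
\mathrm{pr}(\tilde N\geqslant k)\leqslant\binom dk\mathrm{pr}(\chi_k^2\geqslant kx)\leqslant\big\{(ed/k)\,t^{1/2}e^{-x/2}e^{x/(2t)}\big\}^k .
$$
Take $t=\log(k+2)$. Since $z_i^2=2\log i-\log\log(i+2)+O(1)$ and $\log k!\geqslant k\log k-k$, we have $x\geqslant2\log k-\log t-O(1)$ and $x/t=O(1)$. The expression in braces is therefore $O(dt/k^2)$. $\square$

### A·4. *The construction*

The following Helmert-type lemma spreads one large coordinate over several steps.

LEMMA A1. *Let $f_1,\ldots,f_t$ be orthonormal, and let $\omega_1,\ldots,\omega_t>0$ satisfy $\theta=1-\sum_i\omega_i^2>0$. There is a vector $y=\sum_ic_if_i$ with $\|y\|\leqslant\theta^{-1/2}$ and the following property. For any unit vector $\psi$ orthogonal to the $f_i$, the Gram–Schmidt orthonormalization of $\psi-y,f_1,\ldots,f_t$ consists of $\theta^{1/2}(\psi-y)$ and*
$$
\phi_i=\omega_i\Big(\psi-\sum_{j>i}c_jf_j\Big)+\kappa_if_i\quad(i=1,\ldots,t),
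$$
*where $0<\kappa_i\leqslant1$.*

*Proof.* Put $S_i=(1-\sum_{j\geqslant i}\omega_j^2)^{-1}$, $c_i=(S_i-S_{i+1})^{1/2}$ and $\kappa_i=(S_{i+1}/S_i)^{1/2}$. Then $\ell_i=\psi-\sum_{j\geqslant i}c_jf_j$ has squared norm $S_i$, and $\omega_i=c_i(S_iS_{i+1})^{-1/2}$. It follows that $\phi_i=\omega_i\ell_{i+1}+\kappa_if_i$ is a unit vector in the span of $\ell_i$ and $f_i$. It is orthogonal to $\ell_i,f_1,\ldots,f_{i-1}$ and has positive inner product with $f_i$. $\square$

Fix an integer $r\geqslant2$, numbers $0<\nu<\mu<1/(r-1)$ and a large integer $s$. Put $b=s^6$ and
$$
m=\lceil d^\mu\rceil,\quad m_0=\lceil\log d\rceil,\quad M=(\log d)^2,\quad L=\{(\nu+\mu)\log d\}^{1/2},\quad R=2(\log d)^{1/2}.
$$
Let $K$ be an integer with $0\leqslant K\leqslant d^{1-\mu}/\log d$, and let $1\leqslant\tau\leqslant(2\nu\log d)^{1/2}$. Below, $C$ denotes constants depending only on $(r,\nu,\mu,s)$, and $o(1)$ refers to $d\to\infty$. A further parameter $\delta>0$ tends to zero with $d$ and $W$ fixed.

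Take orthonormal vectors $h_1,\ldots,h_r$, $v_1,\ldots,v_d$, and as many $f_l$ and $u_{l,a}$ as are used below. Let $H$ be the span of the $h_i$, and let $W_H$ be the projection of $W$ on $H$. Choose a set $\mathcal E$ of $\lfloor d/(4m_0)\rfloor$ pairwise nonparallel unit vectors in $H$, containing $h_1,\ldots,h_r$. We may arrange that every direction in $H$ is within angle $\Delta=C(d^{-1}\log d)^{1/(r-1)}$ of a member of $\mathcal E$.

For $B\geqslant1$, define the block $J_B=\{(B-1)b+1,\ldots,Bb\}$. Let $y_0$ be given by Lemma A1 for $f_0,\ldots,f_b$ with all $\omega_i^2=1/(b+2)$, so that $\theta=1/(b+2)$. For $I\subset J_{B+1}$ with $|I|=s^3$, let $y_I$ be given by the lemma for $(f_i:i\in J_{B+1})$ with
$$
\omega_i=s^{-2}\quad(i\in I),\qquad\omega_i=(1-2/s)^{1/2}s^{-3}\quad(i\notin I),
$$
so that $\theta\geqslant1/s$. Write $f_I=\sum_{i\in I}f_i$. Give these subsets of each block distinct labels $a_I\leqslant2^bbm$ that are positive multiples of $bm$.

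Put $\lambda_l=-(-\delta)^{-l}$ and $\zeta_l=\lambda_lf_0+f_l$. The design contains the following covariates.

(a) For $e\in\mathcal E$ and $1\leqslant a\leqslant m_0$, there is a selector $e+\delta(Mah_1+u_{0,a})$ and a collector $e+\delta(Mah_1+y_0)$.

(b) For each level $1\leqslant l\leqslant K$ not divisible by $b$, there are selectors $\zeta_l+\delta(Mah_1+u_{l,a})$, $1\leqslant a\leqslant m$.

(c) For each level $l=Bb\leqslant K$, there are selectors $\zeta_l+\delta(Ma_Ih_1-f_I)$, one for each $I\subset J_{B+1}$ of size $s^3$.

(d) For each $B\geqslant1$ with $Bb<K$, each such $I$ and $1\leqslant a\leqslant bm$, there is a collector
$$
\sum_{l\in J_B}\zeta_l+\delta\big\{M(a+a_I)h_1-f_I+(b-1)^{1/2}y_I\big\}.
$$

We call the vector multiplying $\delta$ the offset. These covariates number at most $d/2+CKm<d$ for large $d$. Add copies of $h_1$ to make $d$ in all. Finally add $\delta^2v_j$ to the $j$th covariate, which ensures linear independence and changes no limit below.

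Let $\mathcal G$ be the event that the following conditions hold.

(G1) For each level of type (b), both $\max_ag(u_{l,a})$ and $\max_a\{-g(u_{l,a})\}$ lie in $[L,R]$. For each block used, $\sum_{l\in J_B}g(f_l)^2\leqslant R^2$.

(G2) We have $\sum_{l=0}^bg(f_l)^2\leqslant\tau^2/4$. Both $\max_ag(u_{0,a})$ and $\max_a\{-g(u_{0,a})\}$ lie between $2\tau(b+2)^{1/2}$ and $3R(b+2)^{1/2}$.

(G3) We have $\|W_H\|\leqslant R$ and $\max_{e\in\mathcal E}|g(e)|>|g(f_0)|$. The angle between $W_H$ and the line through $h_1$ is at least $2/\log d$.

Condition (G1) has probability tending to one by a union bound. Indeed, $m\bar\Phi(L)=d^{(\mu-\nu)/2-o(1)}$ and $\mathrm{pr}(\chi_b^2>R^2)=d^{-2+o(1)}$.

PROPOSITION A1. *Let $s$, and then $d$, be sufficiently large. Put*
$$
k=K+2+\#\{B\geqslant1:Bb<K\},\qquad\pi(\tau)=3\,\mathrm{pr}(\chi_r>\tau-1)+1/d .
$$
*For almost every $W\in\mathcal G$ and all sufficiently small $\delta$, the resampling $p$-values satisfy $p_2,\ldots,p_k\leqslant\pi(\tau)$ and $p_{k+1}>\gamma$. If also $\|W_H\|\geqslant\tau+1$, then $p_1\leqslant\pi(\tau)$.*

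*Proof.* We show inductively that the path starts with a selector and a collector of type (a). It then takes one selector from each level in turn, with one collector after level $Bb$ whenever $Bb<K$.

*Limits and near ties.* Let $P_\delta$ project onto the orthogonal complement of the covariates selected so far, and suppose that $P_\delta\to P$. The statistic $F_\delta(x)=|g(P_\delta x)|/\|P_\delta x\|$ is unchanged by rescaling $x$ or by adding multiples of selected covariates. Say that $x$ points at $x'$ if these operations turn it into a vector converging to $x'$, with $Px'\ne0$. Its normalized residual then converges, up to sign, to $Px'/\|Px'\|$. Selecting it adds $x'$ to the limiting span.

Suppose that $g(Px')>0$, and let $P'$ be the projection that removes $x'$ as well. If $x_\delta\to x'$, $w_\delta\to w$ and $\eta\to0$ as $\delta\to0$, differentiation gives
$$
\{F_\delta(x_\delta+\eta w_\delta)-F_\delta(x_\delta)\}/\eta\to g(P'w)/\|Px'\|.\tag{A1}
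$$
This decides between covariates pointing at the same vector. Exact ties in the comparisons below have probability zero.

*The first step.* Initially every covariate points at $f_0$ or at a member of $\mathcal E$. By (G3), the best of these directions is some $e\in\mathcal E$ whose line is within angle $\Delta$ of $W_H$. Both $\mathcal G$ and the procedure are unchanged when $W$ is replaced by $-W$, so assume that $g(e)>0$.

Every unit vector $h\in H\cap e^\perp$ has $|g(h)|\leqslant R\Delta$. By (G3), the residual $\bar h$ of $h_1$ on $e$ has norm at least $1/\log d$. All later additions to the limiting span will be orthogonal to $H$. The $h_1$ term of any offset thus contributes at most
$$
CMmR\Delta=o(1)
$$
to $g(P'w)$ in (A1), because $\mu<1/(r-1)$.

Now $g(y_0)\leqslant(b+2)^{1/2}\tau/2$. By (A1) and (G2), the first step therefore takes a selector $(e,a)$ for which $\psi_0=u_{0,a}$ satisfies
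$$
2\tau-o(1)\leqslant(b+2)^{-1/2}g(\psi_0)\leqslant3R.\tag{A2}
$$

*Spent covariates.* Call a covariate spent if it points at a member of $\mathcal E\setminus\{e\}$, or at a vector $Mjh_1+w$ of the following kind. Here $j$ is a nonzero integer, $\|w\|\leqslant C$, and $w$ involves at most $C$ of the vectors $f_l$ and $u_{l,a}$.

The limiting span will always be the orthogonal sum of the line through $e$ and of subspaces involving disjoint sets of at most $2b$ of those vectors. The limiting normalized residual of a spent covariate is therefore $h+w'$, where $h\in H\cap e^\perp$, $\|h\|\leqslant1$ and $\|w'\|\leqslant C/\log d$. Moreover, $w'$ involves at most $C$ of the basis vectors. By (G1) and (G2), its limiting statistic is at most $R\Delta+CR/\log d=o(1)$ at all later steps considered. It cannot be selected while another statistic exceeds $\tau$.

*The second step.* The collector with the selected pair $(e,a)$ points at $\psi_0-y_0$. The other covariates of type (a), and the copies of $h_1$, are spent. All the rest point at $f_0$.

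Each Gram–Schmidt vector of $\psi_0-y_0,f_0,\ldots,f_b$ has coefficient $(b+2)^{-1/2}$ on $\psi_0$. By (A2) and (G2), $g$ takes a value in $(\tau,4R]$ at each of them. Since $|g(f_0)|\leqslant\tau/2$, this collector is selected.

*The step at level $l$.* Write $\phi_i$ for the Gram–Schmidt vector of $f_i$ determined by the collector that involves it through $y_0$ or $y_I$. The induction hypothesis includes
$$
\tau<g(\phi_i)\leqslant(s+1)R\tag{A3}
$$
for every $i$ whose collector has been selected. This has been shown for $0\leqslant i\leqslant b$. When level $l$ is reached, it covers both $i=l-1$ and $i=l$.

Since $\delta\lambda_l=-\lambda_{l-1}$, the vector $\delta\lambda_lf_0$ equals $x_\delta=f_{l-1}+O(\delta)$ modulo the selector taken at level $l-1$. For $l=1$ it equals $x_\delta=f_0$. A level-$l$ selector with offset $w$ can therefore be written, after rescaling, as
$$
x_\delta+\delta f_l+\delta^2\{w+O(\delta)\}.\tag{A4}
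$$
Selectors of higher levels, and collectors of blocks with $Bb>l$, can be written as $x_\delta+O(\delta^2)$. If $l=Bb$, the collectors of block $B$ have the form (A4), with $w$ equal to their offset minus the offsets already selected in that block.

Thus all unspent covariates point at $f_{l-1}$, with limiting statistic $g(\phi_{l-1})>\tau$. As $g(\phi_l)>0$, equation (A1) with $\eta=\delta$ shows that one of the form (A4) is selected. With $\eta=\delta^2$, it shows that the winner maximizes $g(P'w)$. Apart from their $h_1$ terms, these vectors $w$ are unchanged by $P'$.

At a level of type (b), the chosen index $a_l$ therefore has $g(u_{l,a_l})\geqslant L-o(1)$. On reaching level $Bb$, put
$$
\psi_B=(b-1)^{-1/2}\sum_{l\in J_B,\ l\ne Bb}u_{l,a_l},\qquad\xi=g(\psi_B).
$$
Then $(b-1)^{1/2}L-o(1)\leqslant\xi\leqslant s^3R$.

Let $I$ index the best selector at level $Bb$, so that $I$ minimizes $g(f_I)$ to within $o(1)$. Its value of $g(P'w)$ exceeds that of every collector by at least $(b-1)^{1/2}(\xi-s^{1/2}R)-o(1)$. This is positive for large $s$, since $R/L$ is a constant that does not depend on $s$. The selector is therefore chosen. Some $i'\in I$ has $|g(f_{i'})|\leqslant s^{-3/2}R$, and exchanging it with an index outside $I$ gives
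$$
g(f_i)\geqslant-s^{-3/2}R-o(1)\qquad(i\in J_{B+1}\setminus I).\tag{A5}
$$
At every level, the unselected selectors have a different label from the winner and become spent.

*The collector of block $B$.* Suppose that $Bb<K$. Subtract the $b$ chosen selectors from a collector of block $B$. Its $h_1$ term cancels exactly when its subset is $I$ and $a=\sum a_l$. That collector points at $\psi_B-y_I$, and the others are spent. Its limiting statistic is at least $s^{-1/2}\xi-R$, which exceeds $(s+1)R$ for large $s$. All other unspent covariates point at $f_{Bb}$, so by (A3) the collector is selected.

It remains to extend (A3) to $i\in J_{B+1}$. Lemma A1 and (G1) give $|g(\phi_i)-\omega_i\xi|\leqslant R$. This proves the upper bound, and also the lower bound for $i\in I$ when $s$ is large. For $i\notin I$, the lemma and (A5) give
$$
g(\phi_i)\geqslant(1-2/s)^{1/2}s^{-3}(\xi-s^{1/2}R)-s^{-3/2}R-o(1).
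$$
For large $s$ and $d$, this exceeds any prescribed fraction of $L$ below one. Since $\tau/L\leqslant\{2\nu/(\nu+\mu)\}^{1/2}<1$, it exceeds $\tau$. The induction is complete.

*The $p$-values.* At steps $2,\ldots,k$, the limiting statistic exceeds $\tau$, and the unspent covariates point at no more than two vectors. Under $W^*$, all statistics of spent covariates are at most $\|W_H^*\|+1$, except with probability at most $2d\bar\Phi(C^{-1}\log d)<1/d$. The limiting $p$-values are therefore strictly below $\pi(\tau)$. The same argument applies at the first step if $\|W_H\|\geqslant\tau+1$.

After step $k$, every remaining covariate is spent, so the limit of $p_{k+1}$ is at least $2\bar\Phi\{o(1)\}>\gamma$. Finally, a $p$-value is continuous in the observed statistic and the normalized residuals, so these strict inequalities persist for small $\delta$. $\square$

By Fatou's lemma, $\delta$ can be chosen so that the conclusions of Proposition A1 fail only on a subset of $\mathcal G$ of arbitrarily small probability.

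### A·5. *Proofs of Theorem 2 and Theorem 3(ii)*

For Theorem 2, take $\mu<\min\{\epsilon,1/(r-1)\}$, $\nu=\mu/2$ and $\tau=(\log m_0)^{1/4}$. Then $\pi(\tau)\to0$ and (G2) has probability tending to one. Since $\mathcal E$ contains $h_1,\ldots,h_r$, symmetry gives
$$
\mathrm{pr}\Big\{|g(f_0)|\geqslant\max_{e\in\mathcal E}|g(e)|\Big\}\leqslant1/(r+1).
$$
Hence $\mathrm{pr}(\mathcal G)\geqslant1-1/(r+1)-o(1)$.

For part (i), take $K=\lceil d^{1-\epsilon}\rceil$. As $r$ is arbitrary, a diagonal argument gives designs for which the stated maximum tends to zero in probability. Uniformity of $p_1$ then gives $\mathrm{pr}(N\geqslant d^{1-\epsilon})\to\gamma$.

Part (ii) is immediate for $k=1$. For $k\geqslant2$, take $K=k-2$ and $b\geqslant k$. For large $d$, the conclusions of Proposition A1 together with $p_1\leqslant\gamma/k$ imply $N=\tilde N=k$. This has probability at least $\gamma/k-1/(r+1)-o(1)$, and $r$ is arbitrary.

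For Theorem 3(ii), take $r=2$, $\nu=1/2$, $\mu=(1+\epsilon)/2$, $\tau=(\log d)^{1/2}$ and $K=\lceil d^{1/2-\epsilon}\rceil$. Then $K\leqslant k\leqslant2K+2$, and $\pi(\tau)=d^{-1/2+o(1)}<\gamma/k$ for large $d$. Proposition A1 gives $N=\tilde N=k$ on $\mathcal G\cap\{\|W_H\|\geqslant\tau+1\}$.

On this event, the comparison with $|g(f_0)|$ in (G3) follows from the other conditions. These involve three independent sets of variables. The conditions on $W_H$ have probability $d^{-1/2-o(1)}$. Those on the $g(u_{0,a})$ have probability at least $d^{-C}$. The remaining conditions have probability tending to one. The event therefore has probability at least $2d^{-C'}$ for some $C'$, and a small $\delta$ completes the proof. $\square$
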